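# Resource Pooling without Communication in Cooperative Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ entities on an exchange graph produces a commodity at a rate at least $\epsilon$ above her random demand. On her own, she may carry a backlog of order $1/\epsilon$. How much of it can one-hop cooperation remove? What must the entities tell each other, and what happens if some of them defect? We study a rule under which a producer gives her output away with a probability that decreases in her own backlog. Demands and outputs are bounded and independent, and mean outputs are bounded below. On every connected bidirectional graph of bounded degree, after a one-time setup and with no further messages, each mean backlog is $O\big((1+\frac1{\epsilon N})\log^6\frac1\epsilon\big)$. When all margins equal $\epsilon$ and demand variances are bounded below, this is within a factor $O(\log^6\frac1\epsilon)$ of a fully informed planner on the complete graph. If some entities defect, the bound holds for each other entity with $N$ replaced by her distance from the nearest defector. We also exhibit a chain on which the rule has polylogarithmic backlogs while max-weight has average backlog linear in $N$.

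## I. Introduction

Economic entities have two reasons to share a resource. An entity whose demand exceeds her production needs the surplus of others to be sustainable at all. An entity who is barely self-sustainable needs it at particular times, because random surges leave her with many pending requests. If $N$ entities with margin $\epsilon$ could merge their resources, the backlog of each would fall from order $1/\epsilon$ to order $1+1/(\epsilon N)$. In a network, however, each of them reaches only a few neighbors.

Iosifidis and Tassiulas [1] showed that the first goal is met by the max-weight policy [2], in which each producer serves her neediest neighbor. Their bound on the backlog per entity is still of order $1/\epsilon$. The policy also depends on backlogs declared by the neighbors, who can attract service by exaggerating them. They ask what information cooperation requires, and they name the effect of the graph on performance as an open issue. We address both questions for a single commodity with bounded independent demands and outputs.

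In the first part of the paper, every entity has margin at least $\epsilon$. We show that on any connected bidirectional graph of bounded degree, the benefit of a full merger can be obtained up to a factor $\log^6(1/\epsilon)$, with no information about the neighbors' needs. The entities agree once on a closed walk through the graph and then pass gifts along it. The rule has one parameter, which depends logarithmically on $\epsilon$. A variant that does not know $\epsilon$ has backlog $O(\log^{12}(1/\epsilon))$ when $N\ge1/\epsilon$.

In the second part, some entities abandon the rule and behave arbitrarily, though they cannot foresee the future. The damage they cause decays inversely with distance.

Finally, we consider entities in deficit and general ways of routing gifts. Provided the mean flows are feasible with some room to spare, our bound is governed by how often a randomly forwarded gift returns to its origin. This yields an exponential separation from max-weight on a chain. We also give a guarantee on the ring for arbitrary demand sequences.

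Section II presents the model and the rule. Section III treats defection, and Section IV treats unbalanced economies. Section V discusses related work and concludes. The proofs are in the Appendix.

## II. Sharing without Messages

We use the single-commodity model of [1]. There are $N\ge2$ entities on a directed graph $G$. A link $(j,i)$ means that $j$ may serve $i$, and every entity may serve herself.

In slot $t$, entity $i$ generates $A_i(t)\in[0,A_{\max}]$ requests and produces a batch of $B_i(t)\in[0,B_{\max}]$ units. These variables are mutually independent and identically distributed over time, with means $a_i$ and $b_i\ge b_{\min}>0$. A batch goes to at most one consumer and cannot be stored or forwarded. If $i$ receives $M_i(t)$ units, her backlog evolves from a finite initial value as
$$X_i(t)=[X_i(t-1)-M_i(t)]^++A_i(t).$$
We call $b_i-a_i$ her *margin* and write $\bar X_i=\limsup_{t\to\infty}E[X_i(t)]$. The economy is sustainable if every $\bar X_i$ is finite.

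The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A_{\max},B_{\max},b_{\min}$ and the degree parameter $d$ below. In the following standard benchmark, $c$ also depends on $\sigma_0$.

**Lemma 1.** *Let $0<\epsilon\le1/2$. Suppose that $m$ entities have margin $\epsilon$ and demand variance at least $\sigma_0^2>0$, and receive nothing from outside. For every graph and every policy,*
$$\frac1m\sum_i\bar X_i\ge c\Big(1+\frac1{\epsilon m}\Big).$$

A *tour* is a closed walk in $G$ that repeats no directed link and visits each entity $i$ a number of times $d_i\in\{1,\dots,d\}$. A directed ring is its own tour. If $G$ is connected and bidirectional with degree at most $d$, a depth-first walk around a spanning tree is a tour.

Each entity keeps one counter per visit, called an *account*, and initially divides her backlog among her accounts. The tour arranges all accounts in a cycle. The link on which a gift arrives identifies the account to be credited.

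**Algorithm 1: Gift Policy.** The parameters are $p\in\{1,2\}$ and $H\ge H_0:=\max\{2,A_{\max},B_{\max}\}$. In each slot, every entity $i$ does the following.

1. She picks one of her accounts $v$ uniformly at random and reads its value $x_v$.
2. With probability $\big(\frac{H}{H+x_v}\big)^{1/p}$ she gives her batch to the successor of $v$. Otherwise she applies it to $v$.
3. She updates each of her accounts $w$ by $x_w\leftarrow[x_w-M_w(t)]^++A_i(t)/d_i$, where $M_w(t)$ is the total amount applied or given to $w$.

By induction, $X_i$ never exceeds the sum of the accounts of $i$. On a ring there is one account per entity, and it equals her backlog.

**Theorem 1.** *Suppose that $G$ has a tour, every margin is at least $\epsilon\in(0,1/2]$, and all entities follow Algorithm 1.*

*(a) If $p=1$ and $H\ge C\log^6(1/\epsilon)$, then for every $i$,*
$$\bar X_i\le CH\Big(1+\frac1{\epsilon N}\Big).$$

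*(b) If $p=2$ and $H=H_0$, then for every $i$,*
$$\bar X_i\le C\Big(\log^{12}\frac1\epsilon+\frac1{(\epsilon N)^2}\Big).$$

Under the assumptions of Lemma 1, part (a) shows that adding all missing links and a central controller would improve the average backlog by a factor of at most $O(\log^6(1/\epsilon))$. The rule in part (b) uses neither the rates nor $\epsilon$ nor $N$.

The intuition is as follows. An entity with an unusually large backlog gives less. This relieves her and burdens her successor, so fluctuations travel along the tour. Since the gift probability is strictly convex, lulls travel faster than surges, catch up with them, and cancel them.

## III. Defecting Entities

Algorithm 1 asks for no reports, so nobody can attract service by lying. An entity can still stop giving, become overloaded, or time her gifts to disturb the others.

We call an entity a *defector* if her demands, outputs and actions are arbitrary. They may depend on everything that has happened so far. We require only that, in each slot, the demands, batches and random choices of the compliant entities are independent of one another and of the past. The compliant entities need not know who defects.

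**Theorem 2.** *Suppose that $G$ has a tour and that $z\ge1$ entities defect. Suppose the others have margin at least $\epsilon\in(0,1/2]$ and follow Algorithm 1 with $p=1$ and $H\ge C\log^6(1/\epsilon)$. An entity $i$ at distance at least $m\ge1$ from every defector, ignoring link directions, satisfies*
$$\bar X_i\le CH\Big(1+\frac1{\epsilon m}\Big).$$
*Moreover,*
$$\sum_{i\ \mathrm{compliant}}\bar X_i\le CH\Big(N+\frac z\epsilon\log\frac1\epsilon\Big).$$

Thus a fraction $\epsilon/\log(1/\epsilon)$ of defectors, placed anywhere, leaves the total backlog of the others at $O(HN)$. A cost of order $1/\epsilon$ per defector is unavoidable on a ring. Lemma 1 imposes it on every run of compliant entities enclosed by defectors who give nothing.

Under the assumptions of Lemma 1, we can also compare cooperation with independent operation, which is the incentive criterion of [1]. Take $H$ of order $\log^6(1/\epsilon)$ and suppose everyone complies. When $\min\{N,1/\epsilon\}\ge CH$, each entity has a smaller backlog than she could achieve alone. Furthermore, no coalition can reduce its average backlog by more than a factor $O(H)$ by leaving.

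The rule is not an exact Nash equilibrium, since an entity may gain by withholding gifts. Also, our bound for the neighbor of a defector is $O(H/\epsilon)$, a factor $H$ above her stand-alone order.

## IV. Unbalanced Economies and General Routing

We now allow negative margins and more general routes. Each entity has between one and $d$ accounts. A gift from account $w$ goes to account $v$ with probability $\pi_{wv}$, and is discarded with the remaining probability. The matrix $\pi$ respects the links of $G$, has row and column sums at most one, and has at most $d$ nonzero entries per column.

For an account $v$ of entity $i$, put
$$\alpha_v=\frac{a_i}{d_i},\qquad \beta_v=\frac{b_i}{d_i},\qquad \gamma_v(x)=\beta_v\Big(\frac H{H+x}\Big)^{1/p}.$$
Thus $\gamma_v(x)$ is the mean gift of $v$ when its value is $x$.

Fix a nonempty set $\mathcal S$ of accounts with compliant owners, and numbers $\epsilon,\lambda\in(0,1]$. Let $Q$ be a matrix on $\mathcal S$ with $0\le Q_{vw}\le(1-\lambda)\pi_{wv}$, and set
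$$L=I-Q,\qquad g=\max_v(L^{-1})_{vv},\qquad K=\max\{2,|\mathcal S|,1/\epsilon,1/\lambda\}.$$
The number $g$ is the largest expected number of visits to its starting point made by a killed random walk with matrix $Q$.

A *certificate* consists of a positive vector $f$ of target gift rates and numbers $\delta>0$ and $\bar u\le B_{\max}$ such that, for all $v\in\mathcal S$,
$$(Lf)_v\le\beta_v-\alpha_v-\epsilon,\qquad f_v+2\delta\le\min\{\bar u,\gamma_v(A_{\max})\}.\tag{1}$$
It is used only in the analysis. The entities need not know it.

**Theorem 3.** *Suppose that (1) holds and that*
$$H\ge C\,g\,\bar u^{\,p-1}(\bar u/\delta)^4\log^6K.\tag{2}$$
*Then, whatever the defectors do, $\bar x_v:=\limsup_tE[x_v(t)]$ is finite for every $v\in\mathcal S$. If $f_v>\delta$, then*
$$\bar x_v\le H\Big(\frac{\beta_v}{f_v-\delta}\Big)^p.$$

Theorems 1 and 2 are special cases, because $g=1$ on a directed path. Here are two more.

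**Corollary 1.** *Let all entities comply, with one account each and $p=1$, and let $\epsilon\in(0,1/2]$.*

*(a) On the square two-dimensional torus, send each gift to a uniformly random neighbor. If all margins are at least $\epsilon\ge1/N$ and $H\ge C\log^7N$, then $\bar X_i\le CH$.*

*(b) On the directed ring, suppose there are $\delta>0$ and flows $f_i\in[2\delta,b_i-3\delta]$ with $a_i+2\epsilon\le b_i-f_i+f_{i-1}$. If $H\ge C\delta^{-4}(1+\frac1{\epsilon N})\log^6(N/\epsilon)$, then $\bar X_i\le HB_{\max}/\delta$.*

Part (a) requires no tour. The flows in part (b) exist, for some $\epsilon$ and $\delta$, at every interior point of the ring's sustainability region. So the rule sustains each such point once $H$ is large enough.

The next result compares the rule with max-weight on the same economy.

**Theorem 4.** *Consider the chain $1\to2\to\dots\to N$ with $N\ge4$, initially empty, with unit batches. Let $A_1=0$, let $A_i=1$ for $1<i<N$, and let $A_N-1$ be Bernoulli with mean $3/4$.*

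- *Max-weight, with ties resolved in favor of the producer's own needs, has $\frac1N\sum_i\bar X_i\ge(N-3)/4$.*
- *Algorithm 1 with $p=1$ and $H=C\log^6N$, passing gifts down the chain, has $\bar X_i\le32H$ for every $i$.*

The main step in the proof of Theorem 3 is deterministic. It shows that the rule keeps up with any schedule that uses the links lightly, even one chosen in hindsight.

**Theorem 5.** *Consider an initially empty directed ring with divisible unit batches, in which each producer passes the fraction $H/(H+X_i)$ to her successor. Let the demands in $[0,A_{\max}]$ be arbitrary over $T$ slots, where $T\ge2$ is a power of two. Suppose some schedule keeps all backlogs at most $y_{\max}\ge H_0$ while passing at most $c/\log^2T$ units per link and slot. Then, with $H=Cy_{\max}\log^2T$, the rule keeps all backlogs at most $7H$.*

## V. Discussion and Conclusions

For a fixed network satisfying a complete pooling condition, max-weight achieves the benefit of a merger as $\epsilon\to0$ [3], [4], [5]. The error terms in those results depend on the network. Theorem 1 is uniform in $N$ and in the graph, at the price of a polylogarithmic factor. Tsitsiklis and Xu [6] obtain vanishing delays in large systems, using expanders of growing degree and central scheduling. The accumulation of backlog along a chain, which drives the lower bound in Theorem 4, is known for back-pressure routing [7].

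The closest results for general graphs concern two-choice allocation of balls to bins. Bansal and Feldheim [8] achieve a polylogarithmic load gap with a strategy that uses nonlocal load information; see also [9]. For a class of local rules, Okechukwu [10] proves a gap of at least order $\sqrt N$ on the cycle. In the queueing model studied here, polylogarithmic backlog is possible without even one-hop information. Local rules with logarithmic buffers are also known for forwarding adversarial traffic to a sink [11], [12]. Those rules consult neighboring buffers.

Our proof adapts several classical ideas. Lemma 2 is a discrete network version of the one-sided inequalities of Oleinik [13] and Aronson and Bénilan [14]. The link between order preservation and contraction is due to Crandall and Tartar [15]. Lemma 3 is related to regularity estimates for Hamilton–Jacobi equations with rough terms [16]. Lemma 4 writes noise as a divergence, as in the analytic approach to random matching [17].

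We have shown that nearly all the benefit of pooling one commodity is available on sparse graphs without communication, and that it degrades gradually under defection. We do not expect the exponent $6$ to be optimal. It remains open to enforce giving as an exact equilibrium, and to treat several commodities with specialized production.

## Appendix

**Proof of Lemma 1:** The total backlog is at least the positive part of demand minus production over the last $n$ slots. Let $U$ be the centered sum of the $mn$ demands in those slots. By Jensen's inequality, the mean total backlog is at least $E[U^+]-\epsilon mn$.

We have $E[U^2]\ge\sigma_0^2mn$ and $E[U^4]\le C(mn)^2$. Hölder's inequality gives $E[U^+]=\frac12E|U|\ge c_1\sqrt{mn}$ for a constant $c_1$.

If $m\le c_1^2/(4\epsilon^2)$, choose $n$ with $mn$ between $c_1^2/(8\epsilon^2)$ and $c_1^2/(4\epsilon^2)$. The mean total backlog is then at least $c/\epsilon$. Otherwise $1/(\epsilon m)\le C$. In both cases we also have $\bar X_i\ge a_i\ge\sigma_0^2/A_{\max}$, and the claim follows. Q.E.D.

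**Proof of Theorems 1 and 2:** We use Theorem 3, whose proof below does not rely on these results.

Suppose $v$ is the last of $m$ consecutive distinct accounts on the tour with compliant owners. Let $\mathcal S$ consist of the last $n=\min\{m,\lceil1/\epsilon\rceil\}$ of them, numbered $1,\dots,n$. Take $\lambda=1/n$, put $Q_{l,l-1}=1-\lambda$, and set all other entries of $Q$ to zero. Then $g=1$. Define
$$\phi=\min\Big\{\frac{n\epsilon}{4d},\ \phi_0\Big\},\qquad f_l=\frac{l\phi}n,\qquad\delta=\frac\phi2,\qquad\bar u=2\phi.$$
For $p=1$ take $\phi_0=b_{\min}/(4d)$. For $p=2$ take $\phi_0=c/\log^6(1/\epsilon)$, with $c$ small enough that $\phi_0\le b_{\min}/(4d)$.

We have $(Lf)_l\le2\phi/n\le\epsilon/(2d)$ and $\beta_l-\alpha_l\ge\epsilon/d$. Also $f_l+2\delta\le2\phi\le\beta_l/2\le\gamma_l(A_{\max})$. So (1) holds with $\epsilon/(2d)$ in place of $\epsilon$, and $K\le C/\epsilon$. Condition (2) follows from the assumption on $H$ when $p=1$, and from a sufficiently small choice of $c$ when $p=2$. Hence
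$$\bar x_v\le H\Big(\frac{2B_{\max}}\phi\Big)^p\le CH\Big(\frac1{\phi_0}+\frac1{\epsilon m}\Big)^p.\tag{3}$$

If everyone complies, (3) holds for every account with $m=N$. Summing over the accounts of an entity proves Theorem 1.

If an entity is at distance at least $m$ from all defectors, (3) holds with this $m$ for each of her accounts. This is the first claim of Theorem 2. For the second, the defectors cut the tour into at most $dz$ runs. Apply (3) with $m=l$ to the $l$th account of each run. On a run of length $k$,
$$\sum_{l\le k}\Big(1+\frac1{\epsilon l}\Big)\le2k+\frac{1+\log(1/\epsilon)}\epsilon.$$
The lengths of the runs sum to at most $dN$. Q.E.D.

**Proof of Theorem 3:** We first prove three lemmas about a system with no boundary at zero, and then compare the accounts with that system.

Vector inequalities are coordinatewise, and $\|\cdot\|$ is the largest absolute entry. The inverse of $\gamma_v$ is $\chi_v(u)=H(\beta_v/u)^p-H$. Define
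$$x^*=\chi(f),\qquad\Psi(x)=x+L(\gamma(x)-f),\qquad\kappa=\frac{(2\bar u)^{p+1}}{pH(b_{\min}/d)^p}.$$
Then $|\chi_v'|\ge1/\kappa$ on $(0,2\bar u]$, and (2) ensures $\kappa\le1$.

Since $H\ge B_{\max}$, we have $-1\le\gamma_v'\le0$ on $[0,\infty)$. So $\Psi$ preserves order on nonnegative vectors. The column sums of $Q$ are at most one, so $x\ge x'$ implies $\sum_v(\Psi(x)-\Psi(x'))_v\le\sum_v(x-x')_v$. Applying this to $\max(x,x')$ and $x'$ gives, for all $x,x'\ge0$,
$$\|(\Psi(x)-\Psi(x'))^+\|_1\le\|(x-x')^+\|_1.\tag{4}$$

For $0\le s\le2\delta$, let $\mathcal D_s=\{x:x\ge\chi(f+s\mathbf1)\}$. This is the set of states in which every gift rate exceeds its target by at most $s$. We use three facts.

- **(F1)** On $\mathcal D_{2\delta}$ we have $x_v\ge A_{\max}$, $0<\gamma_v\le\bar u$ and $-\kappa\le\gamma_v'\le0$. This follows from (1).
- **(F2)** If $x\in\mathcal D_s$, $\kappa\|z\|\le s'$ and $s+s'\le2\delta$, then $x+z\in\mathcal D_{s+s'}$. This follows from $|\chi_v'|\ge1/\kappa$.
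- **(F3)** $\Psi$ maps $\mathcal D_s$ into itself. Indeed, it preserves order and moves the least point of $\mathcal D_s$ by $sL\mathbf1\ge0$.

The first lemma says that, without noise, gift rates soon become unable to fall quickly.

**Lemma 2.** *Let $x(0)\in\mathcal D_{2\delta}$, $x(j+1)=\Psi(x(j))$ and $u(j)=\gamma(x(j))$. Then*
$$u(j+1)-u(j)\ge-\frac{\bar u}{2j+1}\mathbf1\qquad(j\ge0).$$

*Proof.* The case $j=0$ follows from (F1) and (F3). Assume the claim for $j$ and put $\mu=\bar u/(2j+1)$. We have
$$x(j+2)-2x(j+1)+x(j)=(I-Q)\big(u(j+1)-u(j)\big).$$
Fix $v$, and let $u_0,u_1,u_2$ be its gift rates at times $j,j+1,j+2$. Since $Q\ge0$ has row sums at most one,
$$\chi_v(u_2)-2\chi_v(u_1)+\chi_v(u_0)\le u_1-u_0+\mu.$$
The function $\chi_v(u)+u$ is nonincreasing on $(0,2\bar u]$, and $u_0\le u_1+\mu\le2\bar u$. Therefore $\chi_v(u_2)+\chi_v(u_1+\mu)\le2\chi_v(u_1)$, that is,
$$\Big(\frac{u_1}{u_2}\Big)^p+\Big(\frac{u_1}{u_1+\mu}\Big)^p\le2.$$
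By the power mean inequality, the same holds with exponent one. Rearranging,
$$u_2-u_1\ge-\frac1{1/\mu+2/u_1}\ge-\frac1{1/\mu+2/\bar u}=-\frac{\bar u}{2j+3}.\qquad\square$$

The second lemma shows that the gift rates stay near their targets whenever the noise splits into a moderate stored part $y$ and a small exchanged part $r$.

**Lemma 3.** *Let $T\ge2$ be a power of two. Suppose that $y(0)=0$ and*
$$\xi(t)=y(t)-y(t-1)+Lr(t)\qquad(1\le t\le T).\tag{5}$$
*Suppose also that some $\eta>0$ satisfies*
$$\kappa\max_t\|y(t)\|+\max_t\|r(t)\|\le\eta,\qquad18\sqrt{\eta\bar u}\,\log_2T\le\delta.\tag{6}$$
*Let $Y(0)=x^*$ and $Y(t)=\Psi(Y(t-1))+\xi(t)$. Then $Y(t)\in\mathcal D_\delta$ and $\|\gamma(Y(t))-f\|\le\delta$ for all $t\le T$.*

*Proof.* By (1) and (6), $\eta\le\delta/4\le\bar u$. Put $Z=Y-y$. We show by induction that $Z(t)\in\mathcal D_{\delta/2}$ and $\|\gamma(Z(t))-f\|\le\delta/2$. By (F1) and (F2), this implies the claim for $Y(t)$. The case $t=0$ is immediate.

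Assume the assertion before time $t$. For $1\le n\le t$, (5) gives
$$Z(n)=\Psi(Z(n-1))+Le(n),\qquad e(n)=\gamma(Y(n-1))-\gamma(Z(n-1))+r(n),$$
and $\|e(n)\|\le\eta$. Since $\|Le(t)\|\le2\eta\le\delta/2$, facts (F2) and (F3) give $Z(t)\in\mathcal D_\delta$.

For this induction step only, redefine $Z$ outside $[0,t]$. Set $Z(n)=x^*$ for $n<0$ and $Z(n)=\Psi(Z(n-1))$ for $n>t$, with $e(n)=0$ for $n\notin[1,t]$. The whole sequence lies in $\mathcal D_\delta$.

*Cumulative gifts.* Let $h(n)=0$ for $n\le0$, and
$$h(n)=\Gamma(h(n-1))+e(n),\qquad\Gamma(h)=h+\gamma(x^*+Lh)-f.$$
Then $Z(n)=x^*+Lh(n)$ for all $n$, and $h(t+1)-h(t)=\gamma(Z(t))-f$.

Suppose $x^*+Lh$ and $x^*+Lh'$ lie in $\mathcal D_\delta$. The mean value theorem gives
$$\Gamma(h)-\Gamma(h')=(I-\Theta+\Theta Q)(h-h'),$$
where $\Theta$ is diagonal with entries in $[0,1]$. So $\Gamma$ does not increase the distance between such points. Since $\Gamma(0)=0$, it follows that $\|h(n)\|\le\eta T$ for all $n$.

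*Second differences.* We claim that for all integers $n$ and $\ell\ge1$,
$$h(n+\ell)-2h(n)+h(n-\ell)\ge-13\,\ell\sqrt{\eta\bar u}\,\mathbf1.\tag{7}$$
Let $\tau=\lceil\ell\sqrt{\bar u/\eta}\rceil$. Start from $h(n-\ell-\tau)$ and iterate $\Gamma$ without errors. The corresponding states follow $\Psi$ and stay in $\mathcal D_\delta$.

For this error-free sequence, the second difference in (7) is a sum of $\ell^2$ increments of gift rates, each at least $\tau$ steps after the start. By Lemma 2 it is at least $-\ell^2\bar u/(2\tau)$.

After $j$ steps the error-free sequence differs from $h$ by at most $j\eta$. The two second differences therefore differ by at most $4\eta(\tau+\ell)$. Finally,
$$\frac{\ell^2\bar u}{2\tau}+4\eta(\tau+\ell)\le\Big(\frac12+8+4\Big)\ell\sqrt{\eta\bar u},$$
which proves (7).

*Summing over scales.* Define the forward and backward averages
$$F_\ell=\frac{h(t+\ell)-h(t)}\ell,\qquad P_\ell=\frac{h(t+1)-h(t+1-\ell)}\ell.$$
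By (7),
$$F_\ell\le F_{2\ell}+\tfrac{13}2\sqrt{\eta\bar u}\,\mathbf1,\qquad P_\ell\ge P_{2\ell}-\tfrac{13}2\sqrt{\eta\bar u}\,\mathbf1.$$
Also $\|F_T\|,\|P_T\|\le2\eta$ and $F_1=P_1=\gamma(Z(t))-f$. Summing over $\ell=1,2,4,\dots,T/2$ gives
$$\|\gamma(Z(t))-f\|\le2\eta+\tfrac{13}2\sqrt{\eta\bar u}\,\log_2T\le\delta/2.$$
This completes the induction. $\square$

The third lemma supplies the splitting. It may use future noise, since the policy never computes it.

**Lemma 4.** *There is a fixed linear map $\xi\mapsto(y,r)$ satisfying (5) and $y(0)=0$, such that each entry of $\kappa y$ and of $r$ is a linear form in $\xi$ whose squared coefficients sum to at most $16\kappa g\log_2(4/\lambda)$.*

*Proof.* The row and column sums of $Q$ are at most $1-\lambda$, and hence so is its spectral norm. For $s>0$ let $z=(sI+L)^{-1}e_v$, where $e_v$ is a coordinate vector. The Neumann series gives $z_v\le g$. With $|\cdot|$ the Euclidean norm,
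$$s|z|^2\le z^{\mathsf T}(sI+L)z=z_v\le g.$$
In the positive semidefinite order, $(sI+L)(sI+L)^{\mathsf T}\preceq2(s^2I+LL^{\mathsf T})$. Taking inverses,
$$\big[(s^2I+LL^{\mathsf T})^{-1}\big]_{vv}\le2|z|^2\le2g/s.\tag{8}$$
The same holds for $L^{\mathsf T}L$.

Let $\partial$ be the $T\times T$ backward difference matrix with zero initial value. It is the identity minus a shift, and its inverse has unit diagonal. So (8) also holds for $\partial\partial^{\mathsf T}$ and $\partial^{\mathsf T}\partial$, with $g=1$.

Let $\partial$ act on time and $L$ on accounts, and set
$$R=\partial\partial^{\mathsf T}+\kappa^2LL^{\mathsf T},\qquad y=\partial^{\mathsf T}R^{-1}\xi,\qquad r=\kappa^2L^{\mathsf T}R^{-1}\xi.$$
Then $\partial y+Lr=\xi$, which is (5).

Let $\theta_k$ and $\omega_l$ be the singular values of $\partial$ and $L$. By the two singular value decompositions, the squared coefficients of an entry of $\kappa y$, respectively $r$, sum to
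$$\sum_{k,l}\mu_k\nu_l\frac{\kappa^2\theta_k^2}{(\theta_k^2+\kappa^2\omega_l^2)^2},\qquad\text{respectively}\qquad\sum_{k,l}\mu_k\nu_l\frac{\kappa^4\omega_l^2}{(\theta_k^2+\kappa^2\omega_l^2)^2}.$$
Here $\mu_k$ and $\nu_l$ are the squared coordinates, at the given time and account, of the appropriate left or right singular vectors. By (8) for $\partial$, each sum is at most
$$\kappa^2\sum_{k,l}\frac{\mu_k\nu_l}{\theta_k^2+\kappa^2\omega_l^2}\le2\kappa\sum_l\frac{\nu_l}{\omega_l}.$$
By (8) for $L$, the indices with $\omega_l\le s$ have total weight at most $4gs$. So each range $s/2<\omega_l\le s$ contributes at most $8g$ to $\sum_l\nu_l/\omega_l$. All $\omega_l$ lie in $[\lambda,2]$, which is covered by at most $\log_2(4/\lambda)$ such ranges. $\square$

We now return to the accounts.

*Step 1: the noise.* For $v\in\mathcal S$, count only the batches kept at $v$ and the gifts from accounts in $\mathcal S$. Given the past, this service has mean
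$$\beta_v-\gamma_v(x_v)+\sum_{w\in\mathcal S}\pi_{wv}\gamma_w(x_w).$$
Let $\xi_v(t)$ be the requests of $v$ minus this service, centered by its conditional mean. All other service is nonnegative, so (1) gives
$$x(t)\le\max\{\Psi(x(t-1))+\xi(t)-\epsilon\mathbf1,\ A_{\max}\mathbf1\}.\tag{9}$$

Within a slot, the contributions of different entities to $\xi(t)$ are conditionally independent. Each account receives counted service from at most $d+1$ entities. Put $\sigma^2=A_{\max}^2+(d+1)B_{\max}^2$. Applying Hoeffding's lemma slot by slot gives, for any fixed coefficient array $q$,
$$\Pr\big(|\langle q,\xi\rangle|>s\sigma|q|\big)\le2e^{-s^2/2}.\tag{10}$$
This also holds conditionally on the history before the first slot involved.

*Step 2: a good window.* We may assume that $K$ exceeds a large constant, since this changes $\log K$ by at most a constant factor. Let $T$ be the power of two in $[K^8,2K^8)$, and consider any window of $T$ slots, relabeled $1,\dots,T$.

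Take $y,r$ from Lemma 4 and put $W(t)=\sum_{n\le t}\xi(n)$. Call the window *good* if each entry of $y$, $r$ and $W$, written as $\langle q,\xi\rangle$, is at most $10\sigma|q|\sqrt{\log K}$ in absolute value. There are at most $6K^9$ entries. By (10), the window is bad with conditional probability at most $K^{-40}$.

In a good window, the first inequality of (6) holds with $\eta=C\sqrt{\kappa g}\,\log K$. The second holds provided $\kappa g\bar u^2\log^6K\le c\delta^4$. This follows from (2), because $\kappa\le C\bar u^{p+1}/H$. Lemma 3 and (F1) now give, for $t\le T$,
$$Y(t)\ge A_{\max}\mathbf1,\qquad Y_v(t)\le\chi_v(f_v-\delta)\quad\text{if }f_v>\delta.\tag{11}$$

We also need a rough bound on all coordinates of $Y(T)$. Put $\hat h(t)=\sum_{n<t}(\gamma(Y(n))-f)$, so that $Y=x^*+L\hat h+W$. By the mean value theorem,
$$\hat h(t+1)=(I-\Theta_t)\hat h(t)+\Theta_t\big(Q\hat h(t)-W(t)\big),$$
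where $\Theta_t$ is diagonal with entries in $[0,1]$. Let $\bar w=10\sigma\sqrt{T\log K}$, which bounds $\|W(t)\|$. Induction gives $\|\hat h(t)\|\le\bar w/\lambda$. Since $\sqrt T\ge K^4$ and $K$ is large,
$$\|Y(T)-x^*\|_1\le3K^2\bar w\le\epsilon T/2.\tag{12}$$

*Step 3: comparison.* In a good window let $\Delta(t)=\|(x(t)-Y(t))^+\|_1$. By (9) and (11),
$$(x(t)-Y(t))^+\le\big(\Psi(x(t-1))-\Psi(Y(t-1))-\epsilon\mathbf1\big)^+.$$
For any vector $z$ we have $\sum_v(z_v-\epsilon)^+\le(\|z^+\|_1-\epsilon)^+$. Together with (4), this gives $\Delta(t)\le(\Delta(t-1)-\epsilon)^+$. Hence
$$\Delta(T)\le\big(\|(x(0)-x^*)^+\|_1-\epsilon T\big)^+.\tag{13}$$

*Step 4: successive windows.* Fix an offset $t_0\in\{0,\dots,T-1\}$ and put
$$t_n=t_0+nT,\qquad U_n=\big(\|(x(t_n)-x^*)^+\|_1-\epsilon T/2\big)^+.$$
If the window after $t_n$ is good, (12) and (13) give $U_{n+1}\le(U_n-\epsilon T/2)^+\le(U_n-1)^+$. In every case, $U_{n+1}\le U_n+|\mathcal S|A_{\max}T\le U_n+K^{10}$.

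So $U_n$ is stochastically dominated by a random walk reflected at zero, whose independent steps equal $K^{10}$ with probability $K^{-40}$ and $-1$ otherwise. By Kingman's bound [18], the limiting mean of such a walk is at most the variance of a step divided by twice the absolute value of its mean. Therefore $\limsup_nE[U_n]\le1$. As the offset was arbitrary, every $\bar x_v$ is finite.

Now let $f_v>\delta$. After a good window, (11) and (13) give $x_v(t_{n+1})\le\chi_v(f_v-\delta)+U_n$. After a bad one, $x_v(t_{n+1})\le x_v^*+U_n+2K^{10}$. Since $x_v^*\le\chi_v(f_v-\delta)$, taking expectations yields
$$\bar x_v\le\chi_v(f_v-\delta)+2\le H\Big(\frac{\beta_v}{f_v-\delta}\Big)^p.$$
Q.E.D.

**Proof of Corollary 1:** In both parts let $\mathcal S$ contain all accounts and take $Q=(1-\lambda)\pi^{\mathsf T}$.

(a) Take $\lambda=\epsilon$, $f=\phi\mathbf1$, $\delta=\phi/2$ and $\bar u=2\phi$, where $\phi=\min\{1/2,b_{\min}/4\}$. Then (1) holds with $\epsilon/2$ in place of $\epsilon$. The $n$-step return probability of simple random walk on the torus is at most $C(\frac1{n+1}+\frac1N)$. Hence $g\le C(\log\frac1\epsilon+\frac1{\epsilon N})\le C\log N$, and Theorem 3 applies.

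(b) Take $\lambda=\min\{1,\epsilon/B_{\max}\}$ and $\bar u=B_{\max}$. Then $(Lf)_i\le f_i-f_{i-1}+\epsilon$, and $\gamma_i(A_{\max})\ge b_i-\delta$ for the stated $H$. So (1) holds. Finally $g=(1-(1-\lambda)^N)^{-1}\le1+1/(\lambda N)$, and Theorem 3 applies. Q.E.D.

**Proof of Theorem 4:** For Algorithm 1, take $\epsilon=\lambda=1/(32N)$ and $Q=(1-\lambda)\pi^{\mathsf T}$, so that $g=1$. Set
$$f_i=\frac78-\frac i{16N}\quad(i<N),\qquad f_N=\frac1{16},\qquad\delta=\frac1{32},\qquad\bar u=1.$$
Then (1) holds for $H\ge30$, and Theorem 3 gives $\bar X_i\le32H$.

For max-weight, let $D_j=X_{j+1}-X_j$, which is an integer. Let $I_j$ indicate that $j$ serves $j+1$ in the coming slot, with $I_N=0$. Thus $I_j=1$ exactly when $D_j\ge1$.

Fix $2\le j\le N-1$. If the coming slot clears the backlog of $j$, her new backlog is $1$ and the new $D_j$ is nonnegative. Otherwise the new $D_j$ is at least
$$D_j+I_{j+1}-2I_j+I_{j-1}\ge D_j-2I_j.$$
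By induction, $D_j\ge-1$ at all times. Therefore $D_j\ge2I_j-1$.

We may assume that all $\bar X_i$ are finite. The entities $j+1,\dots,N$ have a total mean deficit of $3/4$, which only $j$ can cover. So the time average of $E[I_j]$ has lower limit at least $3/4$, and that of $E[D_j]$ at least $1/2$. Hence $\bar X_i\ge(i-2)/2$ for $i\ge2$. Averaging over $i$ gives the claim. Q.E.D.

**Proof of Theorem 5:** Lemmas 2 and 3 and facts (F1)–(F3) use only the following: $Q\ge0$ has row and column sums at most one, $H\ge H_0$, $\kappa\le1$, and the second condition in (1). Apply them with $Q$ the cyclic shift and
$$p=1,\qquad f=\tfrac14\mathbf1,\qquad\delta=\tfrac18,\qquad\bar u=\tfrac12,\qquad\kappa=1/H.$$

Let $y(t)$ be the backlogs of the given schedule and $-r(t)$ the amounts it passes. Define $\xi$ by (5). The backlog recursion of that schedule gives $A(t)-\mathbf1\le\xi(t)$. For suitable $c$ and $C$, condition (6) holds with $\eta=y_{\max}/H+c/\log^2T$. By Lemma 3, every coordinate of $Y(t)$ lies between $A_{\max}$ and $\chi_v(1/8)=7H$.

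Since $Lf=0$, the backlogs under the rule satisfy $X(t)\le\max\{\Psi(X(t-1))+\xi(t),A_{\max}\mathbf1\}$. As $\Psi$ preserves order, induction gives $X(t)\le Y(t)$. Q.E.D.
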